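\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Mult}{\mathrm{Mult}}
\begin{document}
\title{A proof by pooling cells of the recursive formula for exact $p$-values of scan statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_V$ be a multinomial vector whose cells are covered by sets $B_1,\ldots,B_m$ with the running intersection property.
Kuriki, Takahashi and Hara gave a recursive formula for $E\bigl[\prod_i\chi_i(X_{B_i})\bigr]$, which yields exact $p$-values of scan statistics.
We give a simpler proof of their theorem.
Pooling the cells that occur only in $B_1$ into one new cell produces a multinomial problem of the same form with $m-1$ sets, so the formula has to be checked only for $B_1$.
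Neither a separation lemma for the clique tree nor the conditional independence of its branches is needed.
The same induction applies to arbitrary independent variables conditioned on their sum.
We also prove the operation count of the recursion, and give a short proof that the lexicographic order of the maximal cliques has the running intersection property.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let
\[
 X_V=(X_v)_{v\in V}\sim\Mult(N;p_V)
\]
be the counts of $N$ independent events falling into a finite set $V$ of \textit{cells}.
For $A\subset V$, we write $X_A=(X_v)_{v\in A}$ and $X(A)=\sum_{v\in A}X_v$, and likewise for other vectors.
Given sets $Z_1,\ldots,Z_M$ covering $V$ and real functions $\chi_1,\ldots,\chi_M$, the quantity of interest is
\begin{equation}
\label{expectation}
 E\Bigl[{\prod}_{i=1}^M\chi_i(X_{Z_i})\Bigr].
\end{equation}

In the detection of disease clusters, the cells are districts or periods, and the $Z_i$ are scan windows.
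Each window carries a statistic $\varphi_i(X_{Z_i})$, such as the likelihood ratio of \citet{Kulldorff97}.
If $c$ is the observed value of $\max_i\varphi_i$ and $\chi_i$ is the indicator of $\varphi_i<c$, then one minus (\ref{expectation}) is the $p$-value adjusted for multiplicity.
\citet{KTH15} compute it by enlarging the windows to sets $B_1,\ldots,B_m$ with the running intersection property and running a recursion on the resulting tree.
Their main theorem (their Theorem 2.1) states that the recursion is correct.
To prove it, they fix a general node, use the conditional independence of the branches below it, and follow paths in the tree to find which cells a branch shares with the node.

Recursions of this kind have a long history.
For a product of local factors, they go back to variable elimination \citep{Bertele-Brioschi72}, and \citet{Shafer-Shenoy90} justify them by removing one leaf at a time and absorbing its marginal into its neighbor.
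The multinomial law has the additional global constraint $X(V)=N$.
Such a constraint is usually handled by passing to Poisson variables \citep{Levin81}, or by carrying partial sums as auxiliary variables.
For the latter method, see \citet{Corrado11} and \citet{Dimitriadis11} on chains, and \citet[Section 9.4]{Li-etal09}, \citet{Tarlow-etal12} and \citet{Bauer-Nakajima19} for related problems on trees.
Our proof borrows the removal of a leaf from Shafer and Shenoy, and its first step is the calculation made by \citet{KTH15} for $m=2$.
What we add is to treat the total of the removed cells as \textit{one more cell} of the neighboring set.
The reduced problem then satisfies the hypotheses of the theorem and has the same tables, and the theorem follows by induction from its case $i=1$.

Section \ref{sec:recursive} contains this proof, the operation count, and the extension to other distributions.
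Section \ref{sec:markov} deals with the construction of the sets $B_i$, and Section \ref{sec:example} traces the induction through an example.
Section \ref{sec:summary} compares the argument with the earlier ones.
The proofs use no result from the papers cited.

\section{Recursive computation by pooling cells}
\label{sec:recursive}

For a vector $q$ of nonnegative weights, $\Mult(s;q)$ denotes the multinomial distribution with total $s$ and probabilities proportional to $q$.
If $q$ is zero or empty, only $s=0$ will occur with positive probability, and $\Mult(0;q)$ is the point mass at zero.

To \textit{pool} a set $A\subset V$ is to replace its cells by a single new cell $*$, with count $X_*=X(A)$ and probability $p_*=p(A)$.
We put
\[
 X'=(X_{V\setminus A},X_*),\qquad p'=(p_{V\setminus A},p_*).
\]
The following classical fact (see, e.g., \citealp[Lemma 1]{Abraham26}, for an equivalent form) is all that we need about the multinomial distribution.

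\begin{proposition}
\label{prop:pool}
$X'\sim\Mult(N;p')$, and the conditional distribution of $X_A$ given $X'$ is $\Mult(X_*;p_A)$.
\end{proposition}

\begin{proof}
If $p(A)=0$, then $X_A=0$ and the claim is clear.
Otherwise, with $s=x(A)$,
\[
 N!\prod_{v\in V}\frac{p_v^{x_v}}{x_v!}
 =\biggl(N!\,\frac{p(A)^s}{s!}\prod_{v\notin A}\frac{p_v^{x_v}}{x_v!}\biggr)
  \biggl(s!\prod_{v\in A}\frac{(p_v/p(A))^{x_v}}{x_v!}\biggr),
\]
and the two factors are the probability functions of $\Mult(N;p')$ and $\Mult(s;p_A)$.
\end{proof}

\subsection{The case of two sets}

This case is not needed later, but it shows the idea.
Let $V=B_1\cup B_2$, $C_1=B_1\cap B_2$ and $R_1=B_1\setminus B_2$, and pool $R_1$.
By Proposition \ref{prop:pool}, $E[\chi_1(X_{B_1})\mid X']$ is obtained by averaging over $X_{R_1}\sim\Mult(X_*;p_{R_1})$ with $X_{C_1}$ fixed.
Calling the result $\xi_1(X_*,X_{C_1})$, we have
\[
 E[\chi_1(X_{B_1})\chi_2(X_{B_2})]=E[\xi_1(X_*,X_{C_1})\chi_2(X_{B_2})].
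\]
On the right is the expectation of one function of a multinomial vector on the one set $B_2\cup\{*\}$.
A problem with two sets has become a problem with one.

\subsection{The case of $m$ sets}

Let $V=B_1\cup\cdots\cup B_m$, and let $\chi_i$ be any real function of $x_{B_i}$.
Put
\[
 C_i=B_i\cap{\bigcup}_{j>i}B_j,\qquad R_i=B_i\setminus C_i.
\]
Thus $R_i$ consists of the cells whose last occurrence is in $B_i$.
In particular the $R_i$ partition $V$, and $C_m=\emptyset$.

\begin{definition}
\label{def:rip}
The running intersection property holds for $B_1,\ldots,B_m$ with respect to a map $k$ if $i<k(i)\le m$ and $C_i\subset B_{k(i)}$ for all $i<m$.
\end{definition}

The inclusion is equivalent to $C_i=B_i\cap B_{k(i)}$.
We write $j\preceq i$ if $i$ is one of $j,k(j),k(k(j)),\ldots$, and set
\[
 T_i={\bigcup}_{j\preceq i}R_j,\qquad N_i=X(T_i),\qquad
 F_i={\prod}_{j\preceq i}\chi_j(X_{B_j}).
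\]
The tables to be computed are the functions $\xi_i$ given by
\begin{equation}
\label{xi}
 \xi_i(N_i,X_{C_i})=E[F_i\mid N_i,X_{C_i}],
\end{equation}
with arbitrary values at arguments of probability zero.
The last of them gives $\xi_m(N,\emptyset)=E\bigl[\prod_{i=1}^m\chi_i(X_{B_i})\bigr]$.

\begin{theorem}[\citealp{KTH15}]
\label{thm:recursive}
Let $X_V\sim\Mult(N;p_V)$, and assume the running intersection property with respect to $k$.
For every $i$ and every value $(s,x_{C_i})$ that $(N_i,X_{C_i})$ takes with positive probability,
\begin{equation}
\label{recursive}
 \xi_i(s,x_{C_i})=\sum_u Q_i(u\mid s)\,\chi_i(x_{C_i},x_{R_i})
 \prod_{j\in k^{-1}(i)}\xi_j(s_j,x_{C_j}).
\end{equation}
Here $u=\bigl(x_{R_i},(s_j)_{j\in k^{-1}(i)}\bigr)$ runs over the nonnegative integer vectors with total $s$, and $Q_i(\cdot\mid s)$ is the probability function of
\begin{equation}
\label{Q}
 \Mult\Bigl(s;\bigl(p_{R_i},(p(T_j))_{j\in k^{-1}(i)}\bigr)\Bigr).
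\end{equation}
\end{theorem}

Each $x_{C_j}$ in (\ref{recursive}) is a subvector of $(x_{C_i},x_{R_i})$, because $C_j\subset B_{k(j)}=B_i$.
The original statement writes the same average as two cases.
If $k^{-1}(i)=\emptyset$, the product is $1$ and (\ref{Q}) is $\Mult(s;p_{R_i})$.
Otherwise it draws $u$ in two stages,
\[
 \bigl(M_i,(s_j)_j\bigr)\sim\Mult\bigl(s;(p(R_i),(p(T_j))_j)\bigr),\qquad
 x_{R_i}\sim\Mult(M_i;p_{R_i}),
\]
which is the same as (\ref{Q}) by Proposition \ref{prop:pool} with $A=R_i$.

\begin{proof}[Proof of Theorem \ref{thm:recursive}]
We use induction on $m$.
Since $k(j)>j$, we have $k^{-1}(1)=\emptyset$, $T_1=R_1$ and $F_1=\chi_1(X_{B_1})$.
Pool $R_1$, so that $X_*=N_1$.
By Proposition \ref{prop:pool}, $E[F_1\mid X']$ is the right-hand side of (\ref{recursive}) for $i=1$, evaluated at $(N_1,X_{C_1})$.
As it depends only on this subvector of $X'$,
\begin{equation}
\label{leaf}
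 E[\chi_1(X_{B_1})\mid X']=\xi_1(X_*,X_{C_1}).
\end{equation}
This proves (\ref{recursive}) for $i=1$, and settles the case $m=1$.

Let $m>1$ and $h=k(1)$.
Discard $B_1$ and $\chi_1$, replace $B_h$ and $\chi_h$ by
\begin{equation}
\label{reduce}
 B'_h=B_h\cup\{*\},\qquad
 \chi'_h(x_{B'_h})=\chi_h(x_{B_h})\,\xi_1(x_*,x_{C_1}),
\end{equation}
which makes sense since $C_1\subset B_h$, and keep the other sets and functions.
Primes refer to this new problem, indexed by $2,\ldots,m$.
The union of its sets is $(V\setminus R_1)\cup\{*\}$, the set of cells of the multinomial vector $X'$.
Since $*$ lies in only one set, $C'_i=C_i$ for all $i\ge2$, the running intersection property holds with the same $k$, and $R'_h=R_h\cup\{*\}$.

Let $i\ge2$, and note that $1\preceq i$ if and only if $h\preceq i$.
When this holds, $T'_i$ is $T_i$ with $R_1$ replaced by $*$, and $F'_i$ is $F_i$ with $\chi_1$ replaced by $\xi_1$; otherwise neither changes.
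The factors $\chi_j(X_{B_j})$, $j\ge2$, are functions of $X'$, so in both cases, using (\ref{leaf}),
\begin{equation}
\label{same}
 N'_i=N_i,\qquad p'(T'_i)=p(T_i),\qquad F'_i=E[F_i\mid X'].
\end{equation}
Conditioning the last identity on $(N_i,X_{C_i})$, a function of $X'$, shows that we may take $\xi'_i=\xi_i$.

By the induction hypothesis, (\ref{recursive}) holds for the new problem.
For $i\ne h$ this is the required formula as it stands.
For $i=h$ it is the required formula with $s_1$ named $x_*$: this coordinate of $u$ has weight $p_*=p(T_1)$, and the factor $\xi_1(s_1,x_{C_1})$ is part of $\chi'_h$.
\end{proof}

When the reduction (\ref{reduce}) is repeated, $B_i$ gains one cell for each $j\in k^{-1}(i)$.
By the time it is the first set, its size is
\[
 d_i=|B_i|+|k^{-1}(i)|.
\]
This explains the following count, which \citet[Theorem 2.2]{KTH15} state without proof.

\begin{theorem}
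\label{thm:count}
Tabulate $\xi_i(s,x_{C_i})$ for $s+x(C_i)\le N$ when $i<m$, and for $s=N$ when $i=m$.
The sums (\ref{recursive}) then have
\[
 \sum_{i=1}^{m-1}\binom{N+d_i}{d_i}+\binom{N+d_m-1}{d_m-1}
 =O\bigl(N^{\max(d_1,\ldots,d_{m-1},d_m-1)}\bigr)
\]
terms in all, where terms of probability zero are counted too.
\end{theorem}

\begin{proof}
Since $u$ determines $s$, the terms for $\xi_i$ are indexed by the vectors $(x_{C_i},u)$ of $d_i$ nonnegative integers.
Their total is at most $N$ when $i<m$, and exactly $N$ when $i=m$.
The binomial coefficients count these vectors.
\end{proof}

\subsection{Other distributions}

\citet[Section 2.3]{KTH15} point out that their formula extends to other independent variables conditioned on their sum.
Pooling preserves independence, so the proof above covers this extension.

\begin{theorem}
\label{thm:general}
Let $X_v$, $v\in V$, be independent real random variables with sum $N$.
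Assume the running intersection property, and let the $\chi_i$ be Borel functions such that every $F_i$ is integrable.
Let the $\xi_i$ be Borel functions satisfying (\ref{xi}), and let $Q_i(\cdot\mid s)$ be the conditional distribution of
$U_i=\bigl(X_{R_i},(N_j)_{j\in k^{-1}(i)}\bigr)$ given $N_i=s$.
Then (\ref{recursive}), read as an integral against $Q_i(du\mid s)$, holds for almost every value of $(N_i,X_{C_i})$.
Moreover, (\ref{xi}) remains true when $N$ is added to the conditioning variables.
\end{theorem}

\begin{proof}
After pooling $R_1$, the vector $X'$ has independent components with sum $N$.
Since $X_{R_1}$ is independent of $X_{V\setminus R_1}$, its conditional distribution given $X'$ is $Q_1(\cdot\mid X_*)$.
Use these two facts in place of Proposition \ref{prop:pool} in the proof of Theorem \ref{thm:recursive}.
The induction hypothesis applies because $F'_i=E[F_i\mid X']$ is integrable.
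Instead of comparing weights, observe that $N'_i=N_i$ and that $U'_i$ is $U_i$ up to the order of its coordinates, so $Q'_i=Q_i$.
Finally, $N$ is a function of $X'$.
Hence the last assertion follows from (\ref{leaf}) for $i=1$, and from $F'_i=E[F_i\mid X']$ and induction for $i\ge2$.
\end{proof}

In particular, the recursion ends with $\xi_m(N,\emptyset)=E\bigl[\prod_i\chi_i(X_{B_i})\mid N\bigr]$.

\section{Construction of the Markov structure}
\label{sec:markov}

Scan windows need not have the running intersection property.
The remedy of \citet{KTH15} is as follows.
Number the cells $1,\ldots,n$, and join two cells if they share a window.
For $v=1,\ldots,n$ in turn, join every two neighbors of $v$ that are larger than $v$.
In the resulting graph $\widetilde G$, the set
\begin{equation}
\label{Vv}
 V_v=\{v\}\cup\{t>v\mid t\mbox{ is adjacent to }v\}
\end{equation}
is a clique for every $v$.
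Each window lies in a maximal clique.
Assigning every factor of (\ref{expectation}) to one such clique gives a product over the maximal cliques, and it remains to order them.

That a suitable order exists is a standard fact about chordal graphs \citep{Blair-Peyton93}.
\citet[Theorem 3.1]{KTH15} take the lexicographic order, with the largest elements compared first, and argue by induction using boundary cliques.
This is the order of increasing weight $w(B)=\sum_{v\in B}2^v$, and a direct proof is available.

\begin{theorem}
\label{thm:lex}
Let $\widetilde G$ be a graph on $\{1,\ldots,n\}$ in which all the sets (\ref{Vv}) are cliques.
Its maximal cliques, numbered so that $w(B_1)<\cdots<w(B_m)$, have the running intersection property.
\end{theorem}

\begin{proof}
Let $i<m$.
If $C_i=\emptyset$, take $k(i)=i+1$.
Otherwise let $v=\min C_i$, and let $B_h$ be the last maximal clique containing $v$, so that $h>i$.
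In a clique containing $v$, all elements $\ge v$ belong to $V_v$.
Hence both $C_i$ and $D=B_h\cap\{v,\ldots,n\}$ are subsets of $V_v$.
If $D\ne V_v$, a maximal clique $K\supset V_v$ would contain $v$ and satisfy
\[
 w(K)\ge w(D)+2^v>w(B_h),
\]
contrary to the choice of $h$.
Therefore $C_i\subset V_v=D\subset B_h$, and we can take $k(i)=h$.
\end{proof}

\section{An illustrative example}
\label{sec:example}

The nine-cell example of \citet[Section 3]{KTH15} has the maximal cliques
\[
 \{2,4\},\quad\{3,4\},\quad\{4,5,6\},\quad\{1,9\},\quad\{5,6,9\},\quad\{6,7,8,9\},
\]
with $(k(1),\ldots,k(5))=(2,3,5,5,6)$.
Table \ref{tab:pool} shows each set at the moment when it has become the first one, and $*_i$ denotes the cell created at step $i$.
The tree branches at $i=5$, but this step is like the others, since the two branches are by then the ordinary cells $*_3$ and $*_4$.
The last column adds up to 314,621, the number reported in that paper.

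\begin{table}[ht]
\caption{Successive poolings and numbers of terms for $N=28$.}
\label{tab:pool}
\begin{center}
\begin{tabular}{cllccr}
\hline
$i$ & cells kept ($C_i$) & cells pooled & $*_i$ joins & $d_i$ & terms \\
\hline
1 & $4$   & $2$           & $B_2$ & 2 & 435 \\
2 & $4$   & $3,*_1$       & $B_3$ & 3 & 4,495 \\
3 & $5,6$ & $4,*_2$       & $B_5$ & 4 & 35,960 \\
4 & $9$   & $1$           & $B_5$ & 2 & 435 \\
5 & $6,9$ & $5,*_3,*_4$   & $B_6$ & 5 & 237,336 \\
6 & none  & $6,7,8,9,*_5$ & --    & 5 & 35,960 \\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Summary and remarks}
\label{sec:summary}

We derived the formula of \citet{KTH15}, for every table $\xi_i$, from one factorization of the multinomial probability function and the reduction (\ref{reduce}).
The formula, its cost and the ordering of the cliques are theirs, and the contribution here lies in the proofs.

The original proof treats an inner node $i$ directly.
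It conditions on $X_{B_i}$ and the totals of all the branches, factorizes by the joint conditional independence of the branches, and removes the surplus conditioning from each factor.
The last step rests on the separation identity $\bigl(\bigcup_{l\preceq j}B_l\bigr)\cap B_{k(j)}=C_j$, which needs an induction along paths.
The case of a leaf is omitted there as the easier one.
In our proof that case is the only one to be verified, and the branch factorization and the separation identity disappear.
The running intersection property enters through the single inclusion $C_1\subset B_{k(1)}$.

One can also reach the formula from the general theory of local computation recalled in Section \ref{sec:introduction}.
That route first encodes the constraint $X(V)=N$ by auxiliary sums or a generating variable.
It then needs the correctness of message passing, itself an induction over the tree, with each intermediate message identified as a sum over $x_{T_i}$.
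Finally the messages must be normalized to recover (\ref{xi}) and (\ref{Q}).
Pooling keeps only the induction: the constraint and the normalization are both carried by the fact that $X'$ is again multinomial.

\end{document}
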